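# On Vanishing Adjoint States for Quasilinear Parabolic Control Problems on Tori

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Definitions

If a control enters linearly and is subject to pointwise bounds, the necessary optimality conditions determine it only where the adjoint state is nonzero. *Staib* ([16], Theorem 3.2) states such a *weak* Bang-Bang principle for a class of problems that includes the state equation

$$y_t-\operatorname{div}G(\nabla y)=u. \tag{1}$$

For linear equations there is a classical improvement. If the running cost contributes no source to the adjoint equation and the terminal value of the adjoint state is nonzero, then the adjoint state vanishes only on a null set. The control is therefore bang-bang almost everywhere. We call this the *strong* Bang-Bang principle.

We show that in dimension $n\ge2$ this improvement, taken over all periodic problems, holds **only** for linear equations. Let $G$ be any smooth, Lipschitz continuous, strongly monotone flux for which (1) is nonlinear. On a suitable torus, and with a suitable mean slope of the state, we obtain the following.

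- There is an arbitrarily small control, Hölder continuous with every exponent below 1, for which an infinite dimensional space of adjoint states vanishes identically on $[0,T-\varepsilon]$. For another such control, infinitely many classical solutions of (1) merge in finite time (Theorem 3.2).
- There is a control problem which satisfies the hypotheses of the strong principle, but whose unique optimal control touches neither bound on $[0,T-\varepsilon]$ (Theorem 3.3). Its bounds depend on $(x,t)$, and its cost contains a quadratic running term whose derivative vanishes at the optimum.
- The Hölder exponent and the dimension are sharp. Neither vanishing nor merging occurs if the control is Lipschitz continuous in $x$, or if $n=1$ and the control is Hölder continuous (Theorem 3.4).

The classical counterexamples to backward uniqueness are linear equations with specially designed rough coefficients. Here the equation is given and may be analytic, and only one scalar function, the state, can be chosen. Remark 3.7 discusses the earlier work.

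Section 2 contains the construction, for a normalized flux in two dimensions. In section 3 every nonlinear flux is reduced to this case and the results are applied to the control problem. We assume throughout:

(A0) $G\in C^\infty(\mathbb R^n;\mathbb R^n)$, and there is $\Lambda$ with $|DG(\xi)|\le\Lambda$ and $\zeta\cdot DG(\xi)\zeta\ge\Lambda^{-1}|\zeta|^2$ for all $\xi,\zeta$.

**Definition 1.1** Let $\Sigma$ be the symmetric part of $DG$, so that $\operatorname{div}G(\nabla y)=\Sigma(\nabla y):D^2y$. Equation (1) is *linear* if $\Sigma$ is constant (then $G$ is affine), and *nonlinear* otherwise.

Let $\Omega=\mathbb R^n/\Gamma$ be a flat torus and $\xi_0\in\mathbb R^n$. A *state with slope* $\xi_0$ is a weak solution of (1) with

$$y-\xi_0\cdot x\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)).$$

An *adjoint state along* $y$ is a solution, in the same space, of

$$-p_t-\operatorname{div}\big(DG(\nabla y)^{T}\nabla p\big)=0. \tag{2}$$

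**Definition 1.2** For $0<\alpha<1$ let $|\cdot|_\alpha$ and $|\cdot|_{2+\alpha}$ be the norms of the parabolic Hölder spaces $C^{\alpha,\alpha/2}$ and $C^{2+\alpha,1+\alpha/2}$. The intersections of these spaces over all $\alpha<1$ are denoted by $\mathcal H^{1-}$ and $\mathcal H^{3-}$.

Tori carry normalized measure. We write $\|\cdot\|$ for the $L^2$-norm in space, and $\|\cdot\|_I$ for the $L^2$-norm in space and time over an interval $I=[t_0,t_1]$. Suppose that a measurable matrix $B$ satisfies the bounds in (A0) and $r_t=\operatorname{div}(B\nabla r+f)$. Then the energy estimate

$$\sup_I\|r(t)\|+\|\nabla r\|_I\le C\big(\|r(t_0)\|+\|f\|_I\big) \tag{3}$$

holds, and the mean of $r$ is constant. If $f=0$, then $\|r(t)\|$ is nonincreasing. We also use the standard De Giorgi–Nash, Schauder and $L^q$ estimates ([8], Chapters III and IV). In particular, a state with control in $C^{\alpha,\alpha/2}$ is of class $C^{2+\alpha,1+\alpha/2}$ for $t>0$, and up to $t=0$ if its initial value is smooth.

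## 2 Extinction in Finite Time

In this section $n=2$ and $\Omega=\mathbb R^2/2\pi\mathbb Z^2$. For a function $Y(x,t)$, which we are free to choose, consider

$$w_t=\operatorname{div}H(\nabla Y,\nabla w) \tag{4}$$

in the two cases

$$\text{(I)}\quad H(\xi,\zeta)=DG(\xi)^T\zeta,\qquad\qquad\text{(II)}\quad H(\xi,\zeta)=G(\xi+\zeta)-G(\xi).$$

Case (I) is the adjoint equation with time reversed. Case (II) is the equation for the difference of two states. Put $A=DG^T$ in case (I) and $A=DG$ in case (II). Let $U_Y(t,s)$ be the solution operator of the linear equation

$$w_t=\operatorname{div}(A(\nabla Y)\nabla w), \tag{5}$$

and let $A'[\xi]$ be the derivative of $A$ at $0$ in the direction $\xi$. We assume:

(A1) $\Sigma(0)$ is the identity, so that (5) is the heat equation when $Y=0$.

(A2) $e_1\cdot A'[e_2]e_1\neq0$.

(A3) $\max_{|e|=1}|m\cdot A'[e]e|\ge C^{-1}|m|^{-2}$ for some $C$ and all $m\in\mathbb Z^2\setminus\{0\}$.

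**Theorem 2.1** *Assume (A0)–(A3) in case (I) or (II), and let $\varepsilon,\alpha\in(0,1)$. Then there are*

- *a function $Y\in\mathcal H^{3-}(\Omega\times\mathbb R)$, supported in $0\le t\le\varepsilon$, with $|Y|_{2+\alpha}\le\varepsilon$,*
- *nonzero, mutually orthogonal, real trigonometric polynomials $\varphi_1,\varphi_2,\dots$,*

*such that for every $i$ the solution of (4) with $w(0)=\varphi_i$ vanishes for $t\ge\varepsilon$.*

The solution will be passed through clusters of Fourier modes of increasing frequency $N$. Each step has two phases. In the first, a very small $Y$ removes almost all of the accumulated error and creates a tiny multiple of the next cluster. In the second, a wave $Y$ of frequency slightly above $\sqrt N$ makes the next cluster decay more slowly than the present one, although its frequency is higher.

We begin with the parameters. For $\kappa\in\{0,\frac14\}$ consider the selfadjoint operator

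$$L_\kappa=\partial_z^2+2i\kappa\,\partial_z-2\mu\cos z\qquad\text{on }L^2(\mathbb R/2\pi\mathbb Z).$$

For $\mu=0$ its eigenvalues are $-(r^2+2\kappa r)$, $r\in\mathbb Z$, and the largest one is simple. By analytic perturbation theory [5], for small $\mu$ the largest eigenvalue and a normalized eigenfunction satisfy

$$\lambda_\kappa=\frac{\mu^2}{1+2\kappa}+\frac{\mu^2}{1-2\kappa}+O(\mu^3),\qquad \|\Phi_\kappa-1\|_{H^1}=O(\mu).$$

Thus $g:=\lambda_{1/4}-\lambda_0=\frac23\mu^2+O(\mu^3)$. We fix $\mu>0$ so small that $g>0$ and that an absolute smallness condition in the proof of Lemma 2.5 holds.

Given a large integer $N_0$, define for $j\ge0$

$$S_j=\log^2N_j,\qquad k_j=8\big\lceil S_j\sqrt{N_j}\,\big\rceil,\qquad N_{j+1}=N_j+\Big\lfloor \frac{g k_j^2}{8N_j}\Big\rfloor,$$

$$c_j=\Big(N_j,\ (-1)^j\frac{k_j}8\Big),\qquad K_j=\Big(\Big\lfloor \frac{k_j^2}{8N_j}\Big\rfloor,\ (-1)^{j+1}k_j\Big),\qquad \tau_j=\frac{2S_j}{|K_j|^2}.$$

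With $E_l(x)=e^{il\cdot x}$, the clusters and their real trigonometric polynomials are

$$Q_j=c_j+\{0,1,2,3\}^2,\qquad P_j=\sum_{l\in Q_j\cup(-Q_j)}E_l .$$

When $j$ is fixed we write $N,S,k,c,K,\tau$ without index. Constants never depend on $N_0$ or $j$, and all statements are for sufficiently large $N_0$. The definitions give

$$k^2\asymp NS^2,\quad 1\le N_{j+1}-N=O(S^2),\quad k_{j+1}-k=O(1),\quad |K|^2=k^2+O(S^4),\quad \tau\asymp\frac1{NS}.$$

Consequently

$$\begin{aligned} l\cdot K&=O(N), & |l|^2&=|c|^2+O(N) &&\text{for }l\in Q_j,\\ l\cdot K&=\tfrac14|K|^2+O(N),\quad & |l|^2&=|c|^2+\tfrac g4|K|^2+O(N)\quad &&\text{for }l\in Q_{j+1}.\end{aligned} \tag{6}$$

The first lemma is the reason for using clusters instead of single modes.

**Lemma 2.2** *Let $m\in\mathbb Z^2$ with $0<|m|\le2N^{3/2}$ and $m\cdot c\le0$. Then there is $l\in Q_j$ such that*

*(a) $(m-l)\cdot(l-l')\ne0$ for all $l'\in Q_j\cup(-Q_j)$ with $l'\neq l$,*

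*(b) $|m\cdot A'[m-l]\,l|\ge C^{-1}N^{-3}$.*

**Proof.** For $l\in Q_j$ and $l'\in-Q_j$ we have

$$(m-l)\cdot(l-l')=2(m-c)\cdot c+O(N^{3/2})<0 .$$

Suppose that (a) fails for a pair $l,l'\in Q_j$. Then $d=l-l'$ is a nonzero element of $\{-3,\dots,3\}^2$, and $|(m-c)\cdot d|=|(l-c)\cdot d|\le18$. Two nonparallel vectors of this kind would give $|m-c|\le C$, whereas $|m-c|\ge|c|\ge N$. So all such $d$ are parallel to one vector $d_0$, and (a) holds for every $l\in Q_j$ off the line $(m-l)\cdot d_0=0$.

A polynomial of degree at most 3 which vanishes on $\{0,1,2,3\}^2$ is zero. Hence a polynomial of degree at most 2 which vanishes on this grid minus a line is zero. The maximum modulus over such a subset is therefore a norm on the polynomials of degree at most 2. There are only finitely many subsets, so these norms are uniformly equivalent.

Apply this to $l\mapsto m\cdot A'[m-l]l$, regarded as a polynomial in $l-c$. Its quadratic part is $e\mapsto-m\cdot A'[e]e$. By (A3), some $l\in Q_j$ off the line satisfies (b). ◇

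Put $\delta=N^{-3}$ and $P(t)=e^{t\Delta}P_j$. Below, $C^3$ refers to all the variables $(x,t)$.

**Lemma 2.3** *There is a constant $M\geq1$ with the following property. Let $I=[t_0,t_0+\delta]\subseteq[0,N^{-2}]$, and let $h$ be a real trigonometric polynomial with frequencies $0<|m|\le2N^{3/2}$. Then there is a real $Y\in C_c^\infty(\Omega\times\operatorname{int}I)$ with $\|Y\|_{C^3}\le N^M\|h\|$ such that the solution of*

$$v_t=\Delta v+\operatorname{div}\big(A'[\nabla Y]\nabla P\big),\qquad v(t_0)=0 \tag{7}$$

*satisfies $v(t_0+\delta)=h$.*

**Proof.** The map $Y\mapsto v$ is linear and commutes with complex conjugation, and there are $O(N^3)$ frequencies. So it suffices to reach $h=E_m$, where $m\cdot c\le0$, by a complex $Y$ whose norm is bounded by a fixed power of $N$.

Take $l$ from Lemma 2.2, and put $q=m-l$ and $Y=\omega(t)E_q$. With $\vartheta_{l'}=|q+l'|^2-|l'|^2$, Duhamel's formula gives

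$$v(t_0+\delta)=-i\sum_{l'\in Q_j\cup(-Q_j)}\big((q+l')\cdot A'[q]l'\big)\,e^{-|q+l'|^2(t_0+\delta)}\Big(\int_I\omega(t)e^{\vartheta_{l'}t}dt\Big)E_{q+l'} .$$

Let $\omega_0\ge0$ be a fixed nonzero bump function rescaled to $I$, and choose

$$\omega=\prod_{l'\neq l}(\partial_t+\vartheta_{l'})\,\omega_0 .$$

Integration by parts shows that all terms with $l'\ne l$ vanish. The remaining term is $E_m$ times

$$-i\,\big(m\cdot A'[q]l\big)\prod_{l'\ne l}(\vartheta_{l'}-\vartheta_l)\int_I\omega_0(t)\,e^{-|l|^2t-|m|^2(t_0+\delta-t)}\,dt .$$

The factors $\vartheta_{l'}-\vartheta_l=2q\cdot(l'-l)$ are nonzero integers by Lemma 2.2(a). The exponent in the integral is bounded. By Lemma 2.2(b), the displayed number therefore has modulus at least $C^{-1}N^{-6}$, and we divide $Y$ by it. The product defining $\omega$ has 31 factors, and $|q|$, $|\vartheta_{l'}|$ and $\delta^{-1}$ are $O(N^3)$. This gives the required bound. ◇

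From now on let $\epsilon_j=N_j^{-2M-1}$. The next lemma is the first phase of a step.

**Lemma 2.4** *Let $w^0,W^0$ be real with mean zero, and let $\|w^0-P_j\|\le\epsilon_j$ and $\|W^0-P_j\|\le\epsilon_j$. Then there is a real $Y\in C_c^\infty(\Omega\times(0,N^{-2}))$ with $\|Y\|_{C^3}\le N^{-1}$ and*

$$\big\|U_Y(N^{-2},0)w^0-e^{N^{-2}\Delta}W^0\big\|\le2^{-N}.$$

**Proof.** Write $w(t)=U_Y(t,0)w^0$ and $W(t)=e^{t\Delta}W^0$. Divide $[0,N^{-2}]$ into $N$ intervals of length $\delta$. It suffices to halve the error on each of them.

Let $I=[t_0,t_0+\delta]$ be such an interval, and suppose that $d=w(t_0)-W(t_0)$ satisfies $\|d\|\le2\epsilon_j$. Let $\Pi$ be the projection onto the frequencies $|m|\le2N^{3/2}$. Since $d$ has mean zero, Lemma 2.3 applies to $h=-\Pi e^{\delta\Delta}d$. We obtain $Y$ and $v$ on $I$ with

$$\Theta:=\|Y\|_{C^3}\le N^M\|d\|\le 2N^{-M-1}.$$

Put $V(t)=e^{(t-t_0)\Delta}w(t_0)$ and $r=w-V-v$. Then $r(t_0)=0$ and $r_t=\operatorname{div}(A(\nabla Y)\nabla r+f)$, where

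$$f=\big(A(\nabla Y)-A(0)\big)\nabla(V-P+v)+\big(A(\nabla Y)-A(0)-A'[\nabla Y]\big)\nabla P .$$

We have $\|V(t_0)-P(t_0)\|\le3\epsilon_j$. So (3) gives $\|\nabla(V-P)\|_I\le C\epsilon_j$, $\|\nabla P\|_I\le C$ and $\|\nabla v\|_I\le C\Theta$. Using (3) once more,

$$\|r(t_0+\delta)\|\le C\Theta(\epsilon_j+\Theta)\le CN^{2M}\epsilon_j\|d\|\le\tfrac14\|d\| .$$

At time $t_0+\delta$ the error $w-W$ equals $(1-\Pi)e^{\delta\Delta}d+r$. Its norm is at most $(e^{-4}+\frac14)\|d\|\le\frac12\|d\|$. ◇

For the second phase choose $\chi\in C_c^\infty(0,S)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,S-1]$, with derivatives bounded independently of $S$. On $[0,\tau]$ put

$$Y^\sharp=b\,\chi(|K|^2t)\sin(K\cdot x),\qquad b=\frac{2\mu|K|^2}{c\cdot A'[K]c}.$$

Since $c=Ne_1+O(k)$ and $K=\pm ke_2+O(k^2/N)$, assumption (A2) gives $|c\cdot A'[K]c|\asymp kN^2$. Hence $|b|\asymp k/N^2$ and

$$|Y^\sharp|_{2+\alpha}\le Ck^{3+\alpha}N^{-2}\le CN^{(\alpha-1)/2}\log^8N\qquad(0<\alpha<1). \tag{8}$$

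**Lemma 2.5** *Let $\mathcal U=U_{Y^\sharp}(\tau,0)$ and $\rho=\exp(\lambda_0S-|c|^2\tau)$. For $l\in Q_j\cup Q_{j+1}$ we have*

$$\mathcal UE_l=\rho_l\,(E_l+r_l),\qquad \rho_l\in\mathbb C,\quad\|r_l\|\le e^{-S/3}.$$

*Here $|\rho_l|\asymp\rho$ for $l\in Q_j$, and $|\rho_l|\asymp\rho\,e^{gS/2}$ for $l\in Q_{j+1}$.*

**Proof.** Put $z=K\cdot x$, $s=|K|^2t\in[0,2S]$ and $\kappa_l=l\cdot K/|K|^2$. Let $\kappa=0$ if $l\in Q_j$, and $\kappa=\frac14$ if $l\in Q_{j+1}$. By (6), $\kappa_l=\kappa+O(S^{-2})$.

The matrix $B=A(\nabla Y^\sharp)-A(0)$ depends only on $(z,s)$. So the solution with initial value $E_l$ has the form $e^{-|l|^2t}E_l\,\phi(z,s)$, where $\phi$ is $2\pi$-periodic in $z$, $\phi(\cdot,0)=1$, and

$$\phi_s=\phi_{zz}+2i\kappa_l\phi_z+|K|^{-2}(il+K\partial_z)\cdot\big(B\,(il+K\partial_z)\phi\big). \tag{9}$$

We have $B=b\chi\cos z\,A'[K]+O(k^4/N^4)$, $|B|=O(k^2/N^2)$ and $l=c+O(k)$. By the choice of $b$,

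$$|K|^{-2}\,l\cdot Bl=2\mu\chi\cos z+O(k/N).$$

The other coefficients in the last term of (9) are $|K|^{-2}$ times $l\cdot BK$, $K\cdot Bl$ and $K\cdot BK$. All of them are $O(k/N)$. Therefore

$$\phi_s=L_\kappa\phi+2\mu(1-\chi)\cos z\,\phi+\mathcal E(s)\phi,\qquad\|\mathcal E(s)\|_{H^1\to H^{-1}}\le CS^{-2}.$$

On $[0,S]$ put $d=e^{-\lambda_\kappa s}\phi-\Phi_\kappa$. Then

$$d_s=(L_\kappa-\lambda_\kappa)d+\big(2\mu(1-\chi)\cos z+\mathcal E\big)(d+\Phi_\kappa).$$

The form $\mathfrak q(d)=\langle(\lambda_\kappa-L_\kappa)d,d\rangle$ is nonnegative, and $\|d\|_{H^1}^2\le C(\mathfrak q(d)+\|d\|^2)$. Thus

$$|\langle\mathcal E(d+\Phi_\kappa),d\rangle|\le CS^{-2}\big(\mathfrak q(d)+\|d\|^2+1\big).$$

Testing the equation with $d$ and absorbing the multiple of $\mathfrak q(d)$, we get

$$\frac{d}{ds}\|d\|^2\le\big(8\mu(1-\chi)+CS^{-2}\big)\big(1+\|d\|^2\big).$$

Hence $\log(1+\|d(S)\|^2)\le\|1-\Phi_\kappa\|^2+16\mu+C/S$. If $\mu$ is below an absolute constant and $N_0$ is large, it follows that

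$$\|e^{-\lambda_\kappa S}\phi(S)-1\|\le\tfrac12 .$$

So $\phi(S)=e^{\lambda_\kappa S}(\phi_0+\phi_1)$, where $\phi_0$ is a constant with $|\phi_0-1|\le\frac12$, and $\phi_1$ has mean zero and $\|\phi_1\|\le\frac12$.

On $[S,2S]$ we have $B=0$. The constant part is then unchanged, and each harmonic $e^{irz}$ with $r\ne0$ decays at the rate $r^2+2\kappa_lr\ge\frac13$. This proves the representation with

$$\rho_l=\phi_0\exp(\lambda_\kappa S-|l|^2\tau).$$

By (6), $(|l|^2-|c|^2)\tau$ is $O(1/S)$ on $Q_j$ and $gS/2+O(1/S)$ on $Q_{j+1}$. Since $\lambda_{1/4}=\lambda_0+g$, the estimates for $|\rho_l|$ follow. ◇

We now join the two phases. Let $T_j=N_j^{-2}+\tau_j$.

**Lemma 2.6** *There is a number $a_j\in[2^{-N/2},e^{-\sqrt N}]$ with the following property. For every real $w^0$ with mean zero and $\|w^0-P_j\|\le\epsilon_j$ there is a real $Y\in C_c^\infty(\Omega\times(0,T_j))$ such that*

$$\|U_Y(T_j,0)w^0-a_jP_{j+1}\|\le\tfrac12a_j\epsilon_{j+1},$$

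$$|Y|_{2+\alpha}\le CN^{(\alpha-1)/2}\log^8N\qquad(0<\alpha<1). \tag{10}$$

**Proof.** Put $a_j=\rho\,e^{gS/4}$. Since $|c|^2\tau\asymp N/\log^2N$, this number lies in the stated interval. Define

$$Z=2\operatorname{Re}\sum_{l\in Q_{j+1}}\frac{a_j}{\rho_l}E_l,\qquad W^0=P_j+e^{-N^{-2}\Delta}Z .$$

The frequencies of $Z$ are $O(N)$, so Lemma 2.5 gives $\|W^0-P_j\|\le Ce^{-gS/4}$. As $S=\log^2N$, this is smaller than any fixed power of $1/N$, and in particular smaller than $\epsilon_j$.

Let $Y$ be the function from Lemma 2.4, followed by a time translate of $Y^\sharp$. Then (10) follows from (8). The operator $\mathcal U$ is a real contraction, so $U_Y(T_j,0)w^0$ differs by at most $2^{-N}$ from $\mathcal Ue^{N^{-2}\Delta}P_j+\mathcal UZ$. Lemma 2.5 now yields

$$\|U_Y(T_j,0)w^0-a_jP_{j+1}\|\le a_j\big(2^{-N/2}+Ce^{-gS/4}+Ce^{-S/3}\big)\le\tfrac12a_j\epsilon_{j+1}. \qquad ◇$$

The last lemma compares (4) with (5).

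**Lemma 2.7** *There is $\gamma\in(0,1)$ with the following property. Let $|Y|_{2+1/2}\le1$, and let $w$ solve (4) with $\|w(0)\|_{C^2}\le1$. Then for $0\le s\le t\le1$*

$$\|w(t)-U_Y(t,s)w(s)\|\le C\|w(s)\|^{1+\gamma}, \tag{11}$$

$$\|w(t)-w(0)\|\le C\sqrt t\,\|\nabla w(0)\| . \tag{12}$$

**Proof.** We can write $H(\xi,\zeta)-H(\xi,\zeta')=B(\zeta-\zeta')$ with a matrix $B$ obeying the bounds in (A0). So (3) applies to $w$ with $f=0$, and to $w-w(0)$ with $f=H(\nabla Y,\nabla w(0))$. The second application gives (12).

In case (I) the left side of (11) is zero. In case (II), $y=Y+w$ solves (1) with the uniformly bounded control $u=Y_t-\operatorname{div}G(\nabla Y)$. By difference quotients, $v=\partial_iy$ solves

$$v_t=\operatorname{div}\big(DG(\nabla y)\nabla v+ue_i\big)$$

with a uniformly Lipschitz initial value. The De Giorgi–Nash estimate gives $\|w(t)\|_{C^{1+\beta}}\le C$ for some $\beta\in(0,1)$. By interpolation,

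$$\|\nabla w(t)\|_\infty\le C\|w(t)\|^\gamma,\qquad\gamma=\beta/(2+\beta). \tag{13}$$

The remainder $f=H(\nabla Y,\nabla w)-A(\nabla Y)\nabla w$ satisfies $|f|\le C|\nabla w|^2$. Since $\|w\|$ is nonincreasing, (13) and (3) give $\|f\|_{[s,t]}\le C\|w(s)\|^{1+\gamma}$. Now (3) gives (11). ◇

**Proof of Theorem 2.1.** All functions $Y$ below consist of pieces from Lemma 2.6 placed on disjoint time intervals. The Hölder norm of such a sum is at most a constant times the supremum of the norms of the pieces. So if only frequencies $N\ge N_*$ are used, (10) gives

$$|Y|_{2+\alpha'}\le C\sup_{N\ge N_*}N^{(\alpha'-1)/2}\log^8N\qquad\text{for every }\alpha'\in(0,1). \tag{14}$$

The right side is finite and tends to zero as $N_*\to\infty$. In particular Lemma 2.7 is available.

(a) *One solution.* Put $\sigma_0=e^{-N_0/\gamma}$, $\sigma_{j+1}=a_j\sigma_j$ and $t_*=\sum_jT_j$. The $N_j$ are distinct integers and $T_j\le C/(N_j\log^2N_j)$, so

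$$t_*\le C/\log N_0 .$$

Since $a_j\le e^{-\sqrt{N_j}}$ and $N_{j+1}-N_j\le\gamma\sqrt{N_j}$, induction gives $\sigma_j^\gamma\le e^{-N_j}$.

Suppose that $Y$ has been chosen up to a time $t_0$ with $t_0+t_*\le1$. Let $w$ be a real solution of (4) with mean zero and $\|w(0)\|_{C^2}\le1$. Put $t_{j+1}=t_j+T_j$, and suppose that

$$\|w(t_j)-\sigma_jP_j\|\le\sigma_j\epsilon_j \tag{15}$$

holds for $j=0$. We continue $Y$ so that (15) holds for all $j$.

Given (15) for $j$, choose $Y$ on $[t_j,t_{j+1}]$ by Lemma 2.6 with $w^0=w(t_j)/\sigma_j$. By (11),

$$\|w(t_{j+1})-\sigma_{j+1}P_{j+1}\|\le\tfrac12\sigma_{j+1}\epsilon_{j+1}+C\sigma_j^{1+\gamma}.$$

The last term is at most $C\sigma_{j+1}2^{N_j/2}e^{-N_j}\le\frac12\sigma_{j+1}\epsilon_{j+1}$. This proves (15) for $j+1$. As $\sigma_j\to0$, we obtain $w(t_0+t_*)=0$. The solution then stays zero, however $Y$ is continued.

(b) *Infinitely many solutions.* Choose starting frequencies $N_0^{(1)}<N_0^{(2)}<\dots$ with gaps larger than 3, and mark the associated objects by the same upper index. Put

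$$\varphi_i=\sigma_0^{(i)}P_0^{(i)},\qquad s_i=\sum_{i'>i}t_*^{(i')}.$$

The $\varphi_i$ are mutually orthogonal, and $\|\varphi_i\|_{C^2}\le1$. Since $t_*\to0$ as $N_0\to\infty$, we can let the starting frequencies grow so fast that $s_0\le\varepsilon$ and

$$C\sqrt{s_i}\,\|\nabla P_0^{(i)}\|\le\epsilon_0^{(i)}\qquad(i\ge1),$$

where $C$ is the constant in (12). Let $w_i$ be the solution with $w_i(0)=\varphi_i$. By (12), it satisfies the hypothesis of (a) at $t_0=s_i$, whichever pieces have been placed before that time.

Fix $r\ge1$. Put $Y^r=0$ outside $[s_r,s_0]$. For $i=r,r-1,\dots,1$ in this order, define $Y^r$ on $[s_i,s_{i-1}]$ by applying (a) to $w_i$. For this function $Y^r$, the solutions $w_1,\dots,w_r$ vanish at time $s_0$.

By (14) and the Arzelà–Ascoli theorem, a subsequence of $(Y^r)$ converges uniformly, together with its spatial gradients, to a function $Y$ that satisfies (14). The corresponding solutions converge in $L^2$ at each time. Indeed, (3) applies to their differences with

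$$f=H(\nabla Y^r,\nabla w_i)-H(\nabla Y,\nabla w_i),$$

where $w_i$ now belongs to $Y$, and $f\to0$ in $L^2$ by dominated convergence. Hence $w_i(s_0)=0$ for all $i$. Finally, $|Y|_{2+\alpha}\le\varepsilon$ if $N_0^{(1)}$ is large. ◇

## 3 Optimal Control Problem

Let $T>0$ and $\nu\ge0$. On a flat torus $\Omega$ we consider

(**Problem (P)**): Minimize

$$J(y)=\frac12\|y(T)-y_d\|^2+\frac\nu2\int_0^T\|y(t)-y_Q(t)\|_{H^1(\Omega)}^2\,dt$$

over all states $y$ of (1) with slope $\xi_0$ and $y(0)=\xi_0\cdot x$, where

$$u\in U_0=\{u\in L^\infty(\Omega\times(0,T))\mid |u-u_0|\le1\text{ a.e.}\}.$$

The targets $y_d,y_Q$ have slope $\xi_0$, and the center $u_0$ is bounded and measurable.

If the running term has derivative zero at a pair $(\bar y,\bar u)$, the first order conditions consist of the adjoint equation (2) along $\bar y$ and

$$p(T)=\bar y(T)-y_d,\qquad \bar u=u_0-\operatorname{sgn}p\quad\text{a.e. on }\{p\neq0\}. \tag{16}$$

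Up to the sign convention, this is the weak Bang-Bang principle of [16] in the case written there as $\psi_y=\psi_u=0$.

We first show that the assumptions of section 2 can be arranged for every nonlinear flux.

**Lemma 3.1** *Let $n\ge2$ and assume (A0).*

*(a) If (1) is nonlinear, there are $\xi_0,\eta,\theta\in\mathbb R^n$ with*

$$\theta\cdot\Sigma(\xi_0)\eta=0,\qquad\eta\cdot D^2G(\xi_0)[\theta,\eta]\neq0. \tag{17}$$

*(b) If (17) holds, there is an $n\times2$ matrix $F$ of rank 2 such that $\tilde G(\zeta)=F^TG(\xi_0+F\zeta)$ satisfies (A0)–(A3) in both cases (I) and (II).*

**Proof.**

(a) Suppose that (17) never holds. The functions $h_\zeta(\xi)=\zeta\cdot\Sigma(\xi)^{-1}\zeta$ are bounded by (A0). With $\eta=\Sigma(\xi)^{-1}\zeta$ we have

$$\partial_\theta h_\zeta(\xi)=-\eta\cdot D^2G(\xi)[\theta,\eta]=0\qquad\text{whenever }\theta\cdot\zeta=0 .$$

So $h_\zeta$ depends only on $\zeta\cdot\xi$. For orthonormal $\zeta,\zeta'$ apply $\partial_\zeta\partial_{\zeta+\zeta'}\partial_{\zeta-\zeta'}$ to the identity

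$$h_{\zeta+\zeta'}+h_{\zeta-\zeta'}=2h_\zeta+2h_{\zeta'} .$$

Three of the four terms are annihilated, and we obtain $\partial_\zeta^3h_\zeta=0$. Thus $h_\zeta$ is a bounded polynomial in $\zeta\cdot\xi$, hence constant. This holds for every unit vector $\zeta$, so $\Sigma$ is constant.

(b) Normalize $\eta$ and $\theta$ with respect to $\Sigma(\xi_0)$, and put $F=(\eta,\theta)R$ with a plane rotation $R$. Then (A0) and (A1) hold for $\tilde G$. For $R=\mathrm{Id}$ we have, in both cases,

$$e_1\cdot A'[e_2]e_1=\eta\cdot D^2G(\xi_0)[\theta,\eta]\ne0 .$$

So (A2) holds for all $R$ near the identity.

For $R=\mathrm{Id}$ there is a unit vector $e$ with $v=A'[e]e\neq0$. In case (II) this follows by polarization, because $A'[\xi]\zeta=D^2\tilde G(0)[\xi,\zeta]$ is symmetric in $\xi,\zeta$ and not identically zero. In case (I) it follows from

$$e_2\cdot A'[e_1]e_1=e_1\cdot D^2\tilde G(0)[e_1,e_2]\neq0.$$

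For general $R$, the vectors $e$ and $v$ are replaced by $R^Te$ and $R^Tv$. The rotations with $|m\cdot R^Tv|<|m|^{-2}$ form a set of measure $O(|m|^{-3})$, which is summable over $m\in\mathbb Z^2\setminus\{0\}$. Only countably many rotations have $m\cdot R^Tv=0$ for some $m\neq0$. By the Borel–Cantelli lemma, (A3) holds in both cases for almost every $R$. ◇

**Theorem 3.2** (Vanishing adjoint states) *Let $n\ge2$, assume (A0), and let (1) be nonlinear. Then there are a flat torus $\Omega$ and a slope $\xi_0$ such that the following holds for all $0<\varepsilon<T$ and $\alpha\in(0,1)$.*

*(a) There is a control $\bar u\in\mathcal H^{1-}$, with $|\bar u|_\alpha\le\varepsilon$ and $\bar u=0$ for $t\le T-\varepsilon$, whose state $\bar y$ with $\bar y(0)=\xi_0\cdot x$ has the following property. There are nonzero, mutually orthogonal trigonometric polynomials $\varphi_1,\varphi_2,\dots$ such that every adjoint state along $\bar y$ with $p(T)$ in their closed span satisfies*

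$$p=0\quad\text{on }\Omega\times[0,T-\varepsilon].$$

*(b) There is a control $u\in\mathcal H^{1-}$ with $|u|_\alpha\le\varepsilon$ for which infinitely many classical states, with distinct analytic initial values, coincide for $t\ge\varepsilon$.*

**Proof.** Take $\xi_0$ and $F$ from Lemma 3.1. Complete $F$ to an invertible matrix $\hat F$, and put $\Gamma=\{x\mid\hat F^Tx\in2\pi\mathbb Z^n\}$. With $X=F^Tx$, a $2\pi\mathbb Z^2$-periodic function of $X$ is a function on $\Omega=\mathbb R^n/\Gamma$ with the same $L^2$-norm. For $y=\xi_0\cdot x+Y(X)$ and $p=w(X)$ the chain rule gives

$$\operatorname{div}G(\nabla y)=\operatorname{div}_X\tilde G(\nabla_XY),$$

$$\operatorname{div}\big(DG(\nabla y)^T\nabla p\big)=\operatorname{div}_X\big(D\tilde G(\nabla_XY)^T\nabla_Xw\big).$$

We apply Theorem 2.1 to $\tilde G$, with a smaller $\varepsilon$ if necessary, and denote the vanishing solutions by $w_i$.

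(a) Use case (I) and put

$$\bar y=\xi_0\cdot x+Y(X,T-t),\qquad\bar u=\bar y_t-\Sigma(\nabla\bar y):D^2\bar y .$$

Then $\bar u\in\mathcal H^{1-}$ and $|\bar u|_\alpha\le C|Y|_{2+\alpha}$. The functions $w_i(X,T-t)$ are adjoint states with terminal values $\varphi_i$, and they vanish for $t\le T-\varepsilon$. By linearity and (3), this extends to the closed span.

(b) Use case (II), and put $y=\xi_0\cdot x+Y(X,t)$ and $u=y_t-\operatorname{div}G(\nabla y)$. All the functions $y+w_i(X,t)$ solve (1) with this control. They are classical, because $u\in\mathcal H^{1-}$ and their initial values are smooth. ◇

By duality, part (a) is also a statement about the linearized state equation. Allow arbitrary initial values and arbitrary controls on $\Omega\times(0,T-\varepsilon)$. Then the closure of the set of terminal values still has infinite codimension in $L^2(\Omega)$.

**Theorem 3.3** (Bang-Bang principle) *Let $n\ge2$, assume (A0), and let $\nu>0$.*

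*(a) Let (1) be linear. For any data, if a solution $(\bar y,\bar u)$ of (P) satisfies*

$$\bar y=y_Q,\qquad\bar y(T)\ne y_d, \tag{18}$$

*then $|\bar u-u_0|=1$ almost everywhere.*

*(b) Let (1) be nonlinear and $0<\varepsilon<T$. Then there are data $\Omega,\xi_0,y_d,y_Q,u_0$ for which (P) has exactly one solution, this solution satisfies (16) and (18), and*

$$\bar u=u_0=0\quad\text{on }\Omega\times[0,T-\varepsilon].$$

**Proof.**

(a) The problem is linear-quadratic, so (2) and (16) are necessary. Equation (2) has constant coefficients and $p(T)\neq0$. By Fourier expansion, $p(\cdot,t)$ is analytic and not identically zero for every $t<T$. Hence $\{p=0\}$ is a null set.

(b) Take $\bar y,\bar u,\varphi_1$ from Theorem 3.2(a). Let $p$ be the adjoint state with $p(T)=\sigma\varphi_1$, where $\sigma>0$ will be small. By Schauder's estimate, $\|\nabla p\|_\infty\le C\sigma$. With $\operatorname{sgn}0=0$, define

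$$y_Q=\bar y,\qquad y_d=\bar y(T)-p(T),\qquad u_0=\bar u+\operatorname{sgn}p .$$

Then $\bar u\in U_0$, the relations (16) and (18) hold, and $\bar u=u_0=0$ for $t\le T-\varepsilon$. It remains to prove optimality.

Let $u\in U_0$ have the state $y$, and put

$$h=y-\bar y,\qquad f=G(\nabla y)-G(\nabla\bar y)-DG(\nabla\bar y)\nabla h .$$

We have $|f|\le C|\nabla h|^2$. For $|\nabla h|\le1$ this is Taylor's formula, since $\nabla\bar y$ is bounded. For $|\nabla h|>1$ it follows from (A0). Moreover

$$p\,(u-\bar u)=p\,(u-u_0)+|p|\ge0 .$$

Testing the equation for $h$ with $p$ and using (2), we obtain

$$\langle p(T),h(T)\rangle=\int_0^T\!\!\int_\Omega\big(p\,(u-\bar u)-\nabla p\cdot f\big)\ \ge\ -C\sigma\|\nabla h\|_{[0,T]}^2 .$$

Choose $\sigma$ with $C\sigma\le\nu/4$. Then

$$J(y)-J(\bar y)=\langle p(T),h(T)\rangle+\frac12\|h(T)\|^2+\frac\nu2\int_0^T\|h\|_{H^1}^2dt\ \ge\ \frac\nu4\int_0^T\|h\|_{H^1}^2dt .$$

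So $(\bar y,\bar u)$ is the unique global minimizer. ◇

We now show that the exponent and the dimension in Theorem 3.2 cannot be improved.

**Theorem 3.4** (Sharpness) *Assume (A0), and let the torus and the slope be arbitrary. Suppose that either*

*(i) $u\in L^\infty(0,T;W^{1,\infty}(\Omega))$, or*

*(ii) $n=1$ and $u\in C^{\alpha,\alpha/2}$ for some $\alpha\in(0,1)$.*

*Then an adjoint state along a state with control $u$ is identically zero if it vanishes at some time $t_0\in(0,T)$. Also, two states with control $u$ are identical if they agree at time $T$.*

**Proof.** We use the following case of a theorem of *Del Santo/Prizzi* ([3], Theorem 2.3, with time reversed).

> Let $a$ be a real, symmetric, uniformly positive definite matrix function on $\mathbb R^n\times[t_1,t_2]$, continuous in $t$ with values in the bounded Lipschitz functions of $x$. Assume $\|a(t)-a(s)\|_\infty\le C|t-s|(1+|\log|t-s||)$, and let $b,c$ be bounded and measurable. If $w\in H^1(t_1,t_2;L^2)\cap L^2(t_1,t_2;H^2)$ solves $w_t=\operatorname{div}(a\nabla w)+b\cdot\nabla w+cw$ and $w(t_2)=0$, then $w=0$.

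This applies to periodic solutions after multiplication by $\exp(-\sqrt{1+|x|^2})$, which changes only $b$ and $c$.

Both a time-reversed adjoint state and a difference $y_2-y_1$ of states solve an equation $w_t=\operatorname{div}(B\nabla w)$, where $B$ is a smooth function of the gradients of the states involved. By continuity in $L^2$, it suffices to prove backward uniqueness on compact subintervals of $(0,T)$. We will see that $B$ and $\nabla B$ are continuous there. Then $w$ has the required Sobolev regularity, and the skew part of $B$ contributes only a bounded first order term.

(i) Let $y$ be one of the states, and consider times $t\ge t_1>0$. As in Lemma 2.7, $\nabla y$ is Hölder continuous. The $L^q$ theory gives $D^2y\in L^q$ for all $q<\infty$. The function $v=\partial_iy$ solves

$$v_t-\Sigma(\nabla y):D^2v=f,\qquad f=\partial_iu+\partial_i\big(\Sigma(\nabla y)\big):D^2y .$$

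A second use of the $L^q$ theory shows that $D^2y$ is continuous. Hence $B$ and $\nabla B$ are continuous, and $f$ is bounded.

Let $V(t,s)$ be the solution operator of $\partial_t-\Sigma(\nabla y):D^2$. On $L^\infty$ we have $\|V(t,s)\|\le1$ by the maximum principle, and $\|\partial_tV(t,s)\|\le C/(t-s)$ by the interior Schauder estimate. For $2t_1\le t<t+r\le T$, Duhamel's formula gives

$$\|v(t+r)-v(t)\|_\infty\le Cr+C\int_{t_1}^t\min\Big\{1,\frac r{t-s}\Big\}ds\le Cr(1+|\log r|).$$

So $B$ has the required modulus of continuity in time, and the cited theorem applies.

(ii) The states have continuous derivatives $y_t$ and $y_{xx}$. Put

$$\Psi(x,t)=\int_0^xB(x',t)^{-1/2}dx' .$$

Then $\Psi_x$ and $\Psi_{xx}$ are continuous. For smooth functions $y_i$, the derivative $\Psi_t$ is a sum of terms $\int_0^x\beta_i\,\partial_x\partial_ty_i$, where $\beta_i$ is a smooth function of the gradients. Such a term equals

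$$\big[\beta_i\,\partial_ty_i\big]_0^x-\int_0^x\partial_x\beta_i\;\partial_ty_i .$$

This expression involves only $\partial_xy_i$, $\partial_x^2y_i$ and $\partial_ty_i$. By approximation, $\Psi_t$ exists and is continuous for our states as well.

Let $\ell(t)$ be the increment of $\Psi$ over one period; it is a positive $C^1$ function. In the variable $X=\Psi(x,t)/\ell(t)$ the equation becomes

$$w_t=\ell(t)^{-2}w_{XX}+b\,w_X\qquad\text{on }\mathbb R/\mathbb Z,$$

with bounded $b$. The cited theorem applies again. ◇

**Example 3.5** Let $n\geq2$, and let $G(\xi)=a(|\xi|)\xi$ be smooth near $\xi_0\neq0$. Suppose that $a>0$, $a+ra'>0$ and $a'\neq0$ at $r=|\xi_0|$. For $\theta=\xi_0/r$ and $\eta\perp\theta$ we have $\Sigma(\xi_0+t\theta)\eta=a(r+t)\eta$, so (17) holds.

Cutting off the nonlinear part of $G$ outside a small ball about $\xi_0$ produces a flux that satisfies (A0). By (13) and (14), the gradients of all the states in Theorem 3.2 can be kept inside this ball. So Theorem 3.2 also holds for the mean curvature flux $\xi/\sqrt{1+|\xi|^2}$ and for $|\xi|^{q-2}\xi$ with $q>1$, $q\ne2$. The equations are uniformly parabolic along these states.

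**Remark 3.6** (Scope) The boundary conditions here are periodic, and the torus and the slope depend on $G$. We prove nothing about the homogeneous Dirichlet conditions used in [16]. In Theorem 3.3(b), the center $u_0$ of the control set is discontinuous in the last time interval.

The pair in Theorem 3.3(b) also satisfies the first order conditions (2), (16) of the pure terminal problem $\nu=0$, with $p(T)\neq0$. So those conditions alone do not imply the Bang-Bang property for that problem either. We do not claim that the pair is a minimizer when $\nu=0$.

**Remark 3.7** The following is the closest earlier work, together with the ideas taken from it.

(a) For the Bang-Bang principle with linear parabolic equations see *Tröltzsch* [17], Section 3.2.4. For time optimal semilinear problems see *Phung/Wang/Zhang* [13]. *Tröltzsch/Wachsmuth* [18] and *Christof* [1] build examples for the heat equation by choosing the adjoint state first and the data afterwards, as we do in Theorem 3.3. In [1] the control switches infinitely often but remains bang-bang.

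(b) *Lions/Malgrange* [10] prove backward uniqueness for coefficients that are Lipschitz in time, which covers (1) and (2) along smooth states. *Del Santo/Prizzi* [2], [3] weaken this to an Osgood condition, and Theorem 3.4 is an application of their result. For smooth solutions of geometric equations see *Kotschwar* [6].

(c) Linear counterexamples with Hölder continuous coefficients go back to *Pliś* [14], in the elliptic case, and to *Miller* [12]. They were sharpened by *Mandache* [11] and in [2]. The idea of passing a solution through infinitely many modes, by reversing the order of their decay rates, comes from these papers. There the coefficients are chosen freely. To our knowledge, no earlier example has a coefficient of the form $DG(\nabla y)^T$ with a prescribed smooth flux satisfying (A0) and a state driven by a bounded control.

(d) Superexponential decay in infinite time is obtained by *Krymskii/Logunov/Pagano* [7] for a complex drift and by *Rowan* [15] for incompressible drifts. In [15] the transfer between Fourier modes is also treated as a control problem with a phase of error correction.

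(e) Lemma 2.3 uses the moment method of *Fattorini/Russell* [4]. Lemma 2.4 follows *Lebeau/Robbiano* [9] in controlling the low frequencies and leaving the high ones to dissipation.
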